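# Pure Nash Equilibria of Spatial Spectrum Access Games on Random Directed Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference between wireless links is often one-way, and three links that interfere cyclically can already leave a channel selection game without a pure Nash equilibrium. In this paper we ask what happens on a typical directed interference graph. The number of channels is fixed, and each of $N$ users interferes with each other user independently with a probability $p$ bounded away from one. We prove that a pure Nash equilibrium exists with high probability whenever $d=Np\to\infty$, however slowly. The payoffs may be user-specific and are fixed before the graph is drawn. They must be nonincreasing in the number of co-channel interferers, and a user may accept only $o(\sqrt d)$ extra interferers in exchange for a better channel. This covers Aloha with a fixed common contention probability and random backoff with a fixed window, under arbitrary user-specific rates of bounded ratio. The conclusion can fail at constant degree. As a special case, random digraphs in this range have exact majority 2-colourings. Under the same assumptions, we prove that random-order best response, and a broad class of similar dynamics, need exponential time to reach any pure equilibrium from a random start.

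## I. Introduction

In a cognitive radio network, unlicensed users choose among the channels that licensed users leave idle. Each choice affects only the users within reach, so the competition takes place on an interference graph. A pure Nash equilibrium is the natural resting point of such a system, because every user keeps one channel and gains nothing by switching.

Tekin *et al.* in [2] studied this competition on undirected graphs. Chen and Huang in [1] allowed one-way interference and user-specific rates. They observed that a directed triangle can have no pure equilibrium, and they proved existence on directed acyclic graphs and, under a congestion property, on directed forests. Southwell *et al.* in [3] treated weighted directed graphs. Kun *et al.* in [4] showed that deciding existence on directed graphs is NP-complete, even for identical channels. These results leave open whether equilibria are common or rare in large asymmetric networks, which contain many directed cycles.

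Random instances give a way to ask this question. Daskalakis *et al.* in [5] considered independent random payoffs on undirected random graphs, and found that the probability of existence tends to $1-1/e$ at high connectivity. Bistritz and Leshem in [6] analyzed approximate best responses in random interference games.

The closest earlier work is by Anastos *et al.* in [7]. It concerns majority colourings [8], in which each vertex shares its colour with at most half of its out-neighbours. Up to reversing edges, a majority 2-colouring is a pure equilibrium for two identical channels. They proved that random digraphs have majority 3-colourings, and that two colours suffice if $o(N)$ vertices may violate the condition. The exact two-colour statement was left open.

We prove exact existence for any fixed number of channels and for user-specific payoffs. The main results are as follows.

- *Existence of pure Nash equilibria*: Let $p$ be bounded away from one and let $d=Np\to\infty$. Suppose the payoffs satisfy the congestion property and have tolerance $o(\sqrt d)$, as defined in Section III. Then a pure equilibrium exists with high probability. This also answers the two-colour question throughout that range of $p$.
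- *Sharpness in the degree*: Equilibria also exist with high probability when $d\to0$. At every constant degree, some Aloha games have none with probability bounded away from zero.
- *Slow distributed convergence*: Under the hypotheses of the existence result, let users revise in random order from a random start, with unsatisfied users switching at least a fixed fraction of the time. Then reaching a pure equilibrium takes $e^{\Omega(N)}$ steps.

The existence proof uses small subgraph conditioning [9], with signed cycles as in [10], [11]. Following the overlap of two configurations is an idea from random automata networks [12], and a second-moment calculation for two colours appears in [7]. The obstacle to convergence is of the overlap-gap kind [13]; compare also [7]. The proofs are given in the Appendix.

## II. System Model

There is a set $\mathcal N=\{1,\dots,N\}$ of users and a set $\mathcal M=\{1,\dots,M\}$ of channels, where $M\ge2$ is fixed.

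- *Interference graph*: We write $A_{in}=1$ if user $i$ interferes with user $n$, and $A_{in}=0$ otherwise. The variables $A_{in}$, $i\ne n$, are independent Bernoulli$(p)$. We put $d=Np$. The model has neither geometry nor reciprocity.
- *Throughput*: In a profile $\boldsymbol a\in\mathcal M^N$, user $n$ has $K_n^m(\boldsymbol a)=\sum_{i\ne n:\,a_i=m}A_{in}$ interferers on channel $m$. Its throughput there is $u_{n,m}(K_n^m(\boldsymbol a))$. In [1], $u_{n,m}(k)=\theta_mB_m^ng(k)$, where $\theta_m$ is the idle probability, $B^n_m$ is the mean rate, and $g$ is the probability of winning the contention.
- *Channel contention*: Random backoff with $\lambda\ge2$ mini-slots has $g(k)=\frac1\lambda\sum_{j=0}^{\lambda-1}(j/\lambda)^k$. Aloha with common contention probability $p_a\in(0,1)$ has $g(k)=p_a(1-p_a)^k$.

We let $N\to\infty$. Both $p$ and the functions $u_{n,m}$ may depend on $N$, but not on the realized graph. "With high probability" (w.h.p.) means with probability $1-o(1)$.

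## III. Spatial Spectrum Access Game

User $n$ is *satisfied* at $\boldsymbol a$ if $a_n$ maximizes $u_{n,m}(K_n^m(\boldsymbol a))$ over $m$. A **pure Nash equilibrium** is a profile at which every user is satisfied.

**Definition 1 (Congestion Property [1]).** Every function $u_{n,m}$ is nonincreasing.

**Definition 2 (Tolerance).** The payoffs have tolerance $R\ge0$ if $u_{n,l}(k)>u_{n,m}(k')$ for all $n,l,m$ whenever $k'>k+R$.

Thus no difference in channel quality is worth more than $R$ extra interferers. Identical channels with strictly decreasing payoffs have tolerance $0$.

Both mechanisms of Section II satisfy $0<g(k+1)\le\omega g(k)$, with $\omega=1-1/\lambda$ and $\omega=1-p_a$ respectively. If each user's values $\theta_mB^n_m$ are positive and differ by a factor of at most $Q$, these games have tolerance
$$R=\ln Q/\ln(1/\omega).\tag{1}$$

## IV. Existence of Pure Nash Equilibria

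### A. Interference Graphs of Bounded Mean Degree

The results of [1] quickly give the following.

**Theorem 1.** *If $d\to0$, the game has a pure Nash equilibrium w.h.p., whatever the payoffs. If $d\to d_0\in(0,\infty)$, there are Aloha games of tolerance $2$ that have no pure Nash equilibrium with probability bounded away from zero.*

### B. Interference Graphs of Growing Mean Degree

Our main result is that more interference restores equilibrium.

**Theorem 2.** *Fix $M\ge2$ and $p_0<1$. Suppose that $p\le p_0$ and $d\to\infty$, and that the payoffs satisfy the congestion property and have tolerance $R=o(\sqrt d)$. Then the game has a pure Nash equilibrium w.h.p. Moreover, for every nonnegative sequence $t=o(\sqrt d)$, it has at least $e^t$ pure Nash equilibria w.h.p.*

By (1), we obtain

**Corollary 1.** *Let $p\le p_0<1$ and $d\to\infty$. Consider random backoff with fixed $\lambda\ge2$, or Aloha with fixed common $p_a$, with arbitrary user-specific rates such that $\ln Q=o(\sqrt d)$. Then a pure Nash equilibrium exists w.h.p.*

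Taking identical channels and reversing all edges gives

**Corollary 2.** *Let $M\ge 2$ be fixed, $p\le p_0<1$ and $Np\to\infty$. W.h.p. the random digraph has an $M$-colouring in which every vertex has a colour that is least frequent among its out-neighbours. In particular, it has a majority 2-colouring w.h.p.*

The congestion property alone would not suffice in Theorem 2. Take $M=3$ and $p=1/2$, and give all users but three a strictly dominant channel 3. Let the remaining three have zero rate on channel 3 and identical Aloha payoffs on channels 1 and 2. With probability $1/32$ they induce a directed triangle, and no pure equilibrium exists.

The intuition for Theorem 2 is that a user does not interfere with itself. When the channels are equally loaded, its own channel has one fewer potential interferer than the others. This raises its chance of being satisfied by a factor $1+\Theta(\sqrt d/N)$, and the product over all users is $e^{\Theta(\sqrt d)}$. Since this gain can be smaller than every power of $N$, the counting must be precise.

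We keep only a fraction of the gain, which makes the error terms negligible. Fix a sequence $\eta$ with $d^{-1/4}\le\eta=o(1)$. Give each user an independent artificial loop $A_{nn}\sim\text{Bernoulli}((1-\eta)p)$.

For a count vector $K$, let $\phi_n(K)$ be the smallest $m$ maximizing $u_{n,m}(K_m)$. Call $\boldsymbol a$ *certified* if
$$\phi_n\Big(\big(\textstyle\sum_{i:\,a_i=m}A_{in}\big)_{m\in\mathcal M}\Big)=a_n\quad\text{for every }n,$$
where the sums now include $i=n$. A loop can only make the user's own channel worse. Hence every certified profile is a pure Nash equilibrium of the original game.

The *load* of a profile is the vector of the numbers of users on the channels. For a standard Gaussian vector $X\in\mathbb R^M$, put
$$\alpha=\frac{\sqrt M}{M-1}E\max_mX_m,\qquad V=(1-\alpha^2)^{-(M-1)^2}.$$
We will see that $0<\alpha<1$. The next three lemmas assume the hypotheses of Theorem 2.

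**Lemma 1.** *There are a constant $c>0$ and a set $H$ of loads such that the number $Z$ of certified profiles with load in $H$ satisfies $EZ\ge e^{c\eta\sqrt d}$ for large $N$.*

From now on, $H$ is the set constructed in the proof of Lemma 1.

**Lemma 2.** $EZ^2\le(V+o(1))(EZ)^2$.

These two lemmas give existence with probability at least $1/V-o(1)$. To reach probability one in the limit, we show that short cycles account for the whole factor $V$. Put
$$v=Np(1-p),\qquad Y_{in}=\frac{A_{in}-EA_{in}}{\sqrt v},\qquad C_k=\sum_\gamma\prod_{(i,n)\in\gamma}Y_{in}.$$
Here $\gamma$ ranges over all possible directed cycles on $k$ distinct users, with loops as the case $k=1$.

**Lemma 3.** *For each fixed $\ell$, the variables $C_1,\dots,C_\ell$ converge jointly to independent normal variables with means $0$ and variances $1/k$. Conditionally on any given profile with load in $H$ being certified, the same holds with means $\mu_k=(M-1)(-\alpha)^k/k$, uniformly in the profile.*

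The identity $\exp(\sum_{k\ge1}k\mu_k^2)=V$ then leads to Theorem 2.

## V. Convergence of Distributed Channel Selection

Chen and Huang in [1] asked for distributed mechanisms that reach pure equilibria in games that have them but lack a potential. We show that a natural class of mechanisms is exponentially slow on random directed graphs.

**Definition 3 (Responsive Dynamics).** Fix $\sigma\in(0,1]$. The initial profile is uniformly random and independent of the graph. At each step one user is chosen uniformly and independently, and only that user may change channel. The dynamics is $\sigma$-responsive if a chosen user who is unsatisfied changes channel with conditional probability at least $\sigma$.

The rule is otherwise arbitrary and may use the whole graph and the whole history. Best response and better response are $1$-responsive. Boltzmann choice based on current throughputs is $1/2$-responsive under every temperature schedule.

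**Theorem 3.** *Under the hypotheses of Theorem 2, for each $\sigma\in(0,1]$ there is $c>0$ such that any $\sigma$-responsive dynamics w.h.p. stays at Hamming distance at least $cN$ from every pure Nash equilibrium during its first $e^{cN}$ steps.*

The reason is that equilibria repel. If a small fraction $\delta$ of the users deviate, a fraction at least of order $\delta^{2/3}$ become unsatisfied. The theorem does not concern the learning algorithm of [1], which updates in parallel and aims at approximate mixed equilibria.

## VI. Conclusion

On a random directed interference graph with growing mean degree and density bounded away from one, games with the congestion property and tolerance $o(\sqrt d)$ have pure equilibria w.h.p. Responsive dynamics nevertheless need exponential time to find one.

It remains open whether any polynomial-time algorithm finds these equilibria. Our results also leave open the range $p\to1$, geometric graphs, Aloha with unequal contention probabilities, and equal sharing $g(k)=1/(1+k)$ with widely different rates.

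## Appendix

### A. Proof of Theorem 1

If $d\to0$, the expected number of directed cycles is at most $\sum_{k\ge2}d^k/k\to0$. On an acyclic graph, users can choose best responses in topological order [1].

Now let $d\to d_0$. Take $g(k)=2^{-k-1}$, with $\theta_mB^n_m=1$ for $m\le2$ and $\theta_mB^n_m=1/4$ otherwise. Call a directed triangle *closed* if each member's only interferer is its predecessor. At an equilibrium, each member would use channel 1 or 2 and differ from its predecessor, which is impossible.

The expected number of closed triangles tends to $\nu=(d_0e^{-d_0})^3/3$. Distinct closed triangles are disjoint, and the events for disjoint triples are independent. The second moment is therefore at most $\nu+\nu^2+o(1)$. So a closed triangle exists with probability at least $\nu/(1+\nu)-o(1)$. ∎

### B. Preliminaries

Assume the hypotheses of Theorem 2, so that $v$ is of order $d$. Unless stated otherwise, constants $c>0$ and implied constants depend only on $M$ and $p_0$. All estimates are uniform in the user $n$. An estimate proved for every sequence of a given kind holds uniformly over any family defined by a single $o(1)$ bound.

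We write $|\cdot|$ for the Euclidean norm and $e_b$ for coordinate vectors. Let $J$ be the $M\times M$ matrix with all entries $1/M$, and let $\Pi=I-J$.

*Counting.* Put $f_{n,m}(K)=1\{\phi_n(K)=m\}$. By the congestion property, $f_{n,m}$ is nonincreasing in $K_m$ and nondecreasing in the other coordinates.

The *table* of two profiles is the matrix $r_{lm}=|\{n:a_n=l,\ a'_n=m\}|$. We use two kinds of expectation.

- For any nonnegative integer vector $x$, $E_x$ refers to independent counts $K_l\sim\mathrm{Bin}(x_l,p)$.
- For any nonnegative integer matrix $r$, $E_r$ refers to independent cell counts $K_b\sim\mathrm{Bin}(r_b,p)$. Their vectors of row sums and column sums are $K$ and $K'$.

Define the probability distributions
$$q_n(x)=\big(E_xf_{n,m}(K)\big)_m,\qquad q_n(r)=\big(E_r[f_{n,l}(K)f_{n,m}(K')]\big)_{l,m}.$$

Let $z$ be a load or a table, with entries indexed by $b$. A user counted in entry $b$ meets its certification condition, in the one profile or in both, with probability
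$$\tilde q_{n,b}(z)=(1-\eta)q_{n,b}(z)+\eta\,q_{n,b}(z-e_b).$$
If $z_b=0$, set $\tilde q_{n,b}(z)=q_{n,b}(z)$. Put
$$y(z)=z-\sum_nq_n(z),\qquad s_n(z)=\sum_b\tilde q_{n,b}(z),\qquad S(z)=\prod_ns_n(z).$$

Different users' conditions involve disjoint sets of edges. So the expected number of certified profiles with load $z$, or of certified pairs with table $z$, is
$$T(z)=\sum_{(b_n):\,\sum_ne_{b_n}=z}\ \prod_n\tilde q_{n,b_n}(z)=S(z)\Pr\Big\{\sum_n\xi_n=z\Big\}.\tag{2}$$
Here the $\xi_n$ are independent random coordinate vectors with $E\xi_n=\tilde q_n(z)/s_n(z)$.

**Lemma 4.** *Fix $k$. Let $\xi_1,\dots,\xi_N$ be independent random coordinate vectors in $\mathbb R^k$, with all probabilities bounded below by a positive constant. Let $z$ be an integer vector with sum $N$, and put $w=z-\sum_nE\xi_n$. Then*
$$\Pr\Big\{\sum_n\xi_n=z\Big\}=O\big(N^{-(k-1)/2}e^{-c|w|^2/N}\big),$$
*with constants depending on $k$ and the lower bound. If all probabilities are $1/k+o(1)$, then uniformly in $z$,*
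$$\Pr\Big\{\sum_n\xi_n=z\Big\}=k^{k/2}(2\pi N)^{-(k-1)/2}\big(e^{-k|w|^2/(2N)}+o(1)\big).$$

*Proof.* This is the standard local limit theorem. After the last coordinate is dropped, each characteristic function has modulus at most $e^{-c|t|^2}$ on $[-\pi,\pi]^{k-1}$. Fourier inversion bounds every point probability by $O(N^{-(k-1)/2})$. With the central limit theorem and dominated convergence, it also gives the second formula.

For the first formula, split the sum into two halves. One half must deviate from its mean by at least $|w|/2$. Apply Hoeffding's inequality to that half and the point-probability bound to the other. ∎

*Binomial differences.* Let $D_b$ be the forward difference in $K_b$, and let $\bar K_b=K_b-EK_b$. Conditioning on one Bernoulli summand gives
$$E_zF-E_{z-e_b}F=p\,E_{z-e_b}D_bF,\qquad E_{z-e_b}D_bF=\frac{E_z[F\bar K_b]}{z_b\,p(1-p)}.\tag{3}$$
For $b\ne b'$, applying this twice gives
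$$E_{z-e_b-e_{b'}}D_bD_{b'}F=\frac{E_z[F\bar K_b\bar K_{b'}]}{z_bz_{b'}\,p^2(1-p)^2}.\tag{4}$$

*Gaussian limit.* By symmetry, and because $\sum_lX_l$ is independent of $\arg\min X$,
$$E\big[X_l1\{\arg\min X=m\}\big]=-\alpha\,\Pi_{lm}/\sqrt M.\tag{5}$$
Let $h\perp\mathbf 1$ with $|h|^2=M$. Then $h_{\arg\min X}$ has mean $0$ and variance $1$. By (5), its projection onto linear functions has norm $\alpha$. It is bounded and hence not linear, so $0<\alpha<1$.

Call a sequence of vectors $x$ *balanced* if $x_m=N/M+o(N/\sqrt d)$ for all $m$. In that case $(K_m-d/M)_m/\sqrt{v/M}$ converges to $X$. Since $R=o(\sqrt d)$, with probability $1-o(1)$ we have $\phi_n(K)=\arg\min K$ for every $n$. Put $\kappa=\alpha d/\sqrt v$, which is of order $\sqrt d$. From (3), (5) and bounded second moments, every balanced $x$ satisfies
$$q_{n,m}(x)=\frac1M+o(1),\qquad E_xD_lf_{n,m}=\frac{-\alpha\Pi_{lm}+o(1)}{\sqrt v},\tag{6}$$
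$$q_{n,m}(x)-q_{n,m}(x-e_l)=\frac\kappa N\big(-\Pi_{lm}+o(1)\big).\tag{7}$$

### C. Proof of Lemma 1

Summing (7) along a shortest lattice path shows that balanced loads satisfy
$$y(x')-y(x)=\kappa(x'-x)+o(\kappa|x'-x|).\tag{8}$$

Let $x^0$ be a load with entries within $1$ of $N/M$. By (6), $|y(x^0)|=o(N)$. Let $x^*$ minimize $|y|$ among the loads within distance $4|y(x^0)|/\kappa+2$ of $x^0$. These loads are all balanced. By (8), $|x^*-x^0|\le3|y(x^0)|/\kappa$, so every $x^*-e_l+e_m$ is among them.

Take $l$ and $m$ to index the largest and smallest entries of $y(x^*)$. The entries sum to zero, so this move changes $|y|^2$ by at most $-c\kappa|y(x^*)|+O(\kappa^2)$. Minimality forces $|y(x^*)|=O(\kappa)=O(\sqrt N)$.

Let $H$ be the set of loads within distance $\sqrt N/\kappa$ of $x^*$. Its members are balanced and satisfy $|y(x)|=O(\sqrt N)$. Also $|H|\ge c(\sqrt N/\kappa)^{M-1}$. For $x\in H$, (7) gives
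$$s_n(x)=1+(M-1+o(1))\,\eta\kappa/N.$$

In (2) we have $\sum_nE\xi_n=\sum_nq_n(x)+O(\eta\kappa)$, and $\eta\kappa=o(\sqrt N)$. Lemma 4 therefore gives
$$T(x)=(1+o(1))\,S(x)\,M^{M/2}(2\pi N)^{-(M-1)/2}e^{-M|y(x)|^2/(2N)}.\tag{9}$$
In particular, $T(x)$ is of order $S(x)N^{-(M-1)/2}$. Summing over $H$,
$$EZ\ge c\,\kappa^{-(M-1)}e^{(M-1+o(1))\eta\kappa}.$$
Since $\eta\kappa\ge cd^{1/4}$, the lemma follows. ∎

### D. Proof of Lemma 2

We need two auxiliary results. For a doubly stochastic matrix $\rho$, let $X,X'$ be jointly Gaussian standard vectors with $EX_lX'_m=\rho_{lm}$. Define
$$\Phi(\rho)_{lm}=M\Pr\{\arg\min X=l,\ \arg\min X'=m\}.$$
If $r$ has balanced margins and $Mr/N\to\rho$, the central limit theorem gives $Mq_n(r)\to\Phi(\rho)$.

**Lemma 5.** *If $\Phi(\rho)=\rho$, then $\rho=J$ or $\rho$ is a permutation matrix.*

*Proof.* We adapt the Hermite proof of Gebelein's correlation inequality. Let $\zeta_1,\dots,\zeta_{M-1}\le1$ be the singular values of $\rho$ on $\mathbf 1^\perp$, and let $\zeta$ be the largest. Choose $h,h'\perp\mathbf 1$ of squared norm $M$ with $h^T\rho h'=M\zeta$. Put $F=h_{\arg\min X}$ and $F'=h'_{\arg\min X'}$. The fixed-point equation gives $EFF'=\zeta$.

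These variables are functions of $\Pi X$ and $\Pi X'$. Expand them in orthonormal Hermite polynomials in the two singular bases. Their linear parts have norm $\alpha$, so
$$\zeta=\sum_{\boldsymbol j\ne0}\hat F(\boldsymbol j)\hat F'(\boldsymbol j)\prod_i\zeta_i^{j_i}\le\alpha^2\zeta+(1-\alpha^2)\zeta^2.$$
Thus $\zeta=0$, which means $\rho=J$, or $\zeta=1$.

If $\zeta=1$, Cauchy–Schwarz forces $\hat F(\boldsymbol j)=0$ whenever $\prod_i\zeta_i^{j_i}<1$. Suppose some $\zeta_i<1$. Then $F$ is almost everywhere invariant under translation along a nonzero vector $w\perp\mathbf 1$.

Neither $h$ nor $w$ is constant, so some pair $l,m$ has both $h_l\ne h_m$ and $w_l\ne w_m$. Near a point where $X_l=X_m$ lie below all other coordinates, translation along $w$ changes $F$. This is a contradiction. So $\rho$ is orthogonal and doubly stochastic, and hence a permutation matrix. ∎

**Lemma 6.** *Let $r$ be a table with balanced row sums $x$, and let $\psi$ be a permutation of $\mathcal M$. Let $k$ be the total of $r$ outside the cells $(l,\psi(l))$. Put $\tau_n=\Pr_r\{\phi_n(K')\ne\psi(\phi_n(K))\}$. Then, for large $N$,*
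$$\tau_n\ge c\,\frac kN\Big(\frac1d+\frac kN\Big)^{-1/3}.$$

*Proof.* Assume $k\ge1$. Choose a cell $b=(l,m)$ with $m\ne\psi(l)$ and $r_b\ge k/M^2$, and put $\nu=r_bp(1-p)$. By (3) and (6),
$$E_r[f_{n,l}(K)\bar K_b]\le-c\nu/\sqrt v.$$
On the other hand, $f_{n,\psi(l)}(K')$ is nondecreasing in $K_b$, so $E_r[f_{n,\psi(l)}(K')\bar K_b]\ge0$.

The two indicators differ with probability at most $\tau_n$, and $E\bar K_b^4\le\nu+3\nu^2$. Hölder's inequality gives
$$c\nu/\sqrt v\le\tau_n^{3/4}(\nu+3\nu^2)^{1/4}.$$
Since $\nu/v=r_b/N$, this rearranges to the claim. ∎

Now $EZ^2=\sum_rT(r)$, summed over tables whose row sums $x$ and column sums $x'$ lie in $H$. We split the sum into three parts.

**Case 1: tables near a permutation.** These have $k\le\delta N$ for some $\psi$, where $\delta$ is a small constant chosen below. Let $\tau_{n,l}=\sum_{m\ne\psi(l)}q_{n,(l,m)}(r)$, so that $\sum_l\tau_{n,l}=\tau_n$. From the definitions and the entrywise inequality $q_n(r)\ge(1-p)q_n(r-e_b)$,
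$$\tilde q_{n,(l,\psi(l))}(r)\le\tilde q_{n,l}(x)-(1-\eta)\tau_{n,l},\qquad\sum_{m\ne\psi(l)}\tilde q_{n,(l,m)}(r)\le\frac{\tau_{n,l}}{1-p}.$$

Put $\beta=(1-p_0)/4$. In (2), attach a factor $\beta$ to each of the $k$ users with $a'_n\ne\psi(a_n)$, and compensate by $\beta^{-k}$. Then keep the numbers $\tilde q_{n,b}(r)$ fixed and sum over all $\boldsymbol a'$. For $\eta\le1/4$ this gives
$$T(r)\le\beta^{-k}\sum_{\boldsymbol a\text{ with load }x}\ \prod_n\Big(\tilde q_{n,a_n}(x)-\frac{\tau_{n,a_n}}2\Big).$$

The factors are at least $1/(3M)$. For user $n$, their sum over channels is $s_n(x)-\tau_n/2\le s_n(x)e^{-\tau_n/3}$. Normalizing as in (2), and using Lemma 4 and (9), we get
$$T(r)=O\big(T(x)\,\beta^{-k}e^{-\sum_n\tau_n/3}\big).$$

By Lemma 6, $\sum_n\tau_n\ge ck(1/d+\delta)^{-1/3}$. Fix $\delta$ small enough that $T(r)=O(T(x)e^{-k})$ for large $N$. At most $(k+1)^{M^2}$ tables share the same $x$, $\psi$ and $k$. This case therefore contributes $O(EZ)=o((EZ)^2)$.

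**Case 2: intermediate tables.** Fix $\epsilon>0$, and consider tables outside Case 1 with $|Mr/N-J|\ge\epsilon$. By Lemma 5 and compactness, they satisfy $|y(r)|\ge c(\epsilon)N$ for large $N$.

Since $\tilde q_n=q_n+O(\eta)$, we have $S(r)=e^{o(N)}$ and $\sum_nE\xi_n=\sum_nq_n(r)+o(N)$. Hoeffding's inequality in (2) makes $T(r)$ exponentially small in $N$. There are polynomially many tables, so their total is $o(1)$. This remains true for a sequence $\epsilon=\epsilon_N\to0$ that decreases slowly enough. Fix such a sequence.

**Case 3: central tables.** These have $|Mr/N-J|<\epsilon_N$. In the limit $\Pi X$ and $\Pi X'$ are independent, so all entries of $q_n(r)$ are $M^{-2}+o(1)$.

*Step 1: variation of $y$.* For $l\ne l'$ and $m\ne m'$, let $b_1,\dots,b_4$ be the cells $(l,m)$, $(l',m')$, $(l,m')$, $(l',m)$. Abbreviate $D_{b_1},\dots,D_{b_4}$ to $D_1,\dots,D_4$, and put
$$\Delta=e_{b_1}+e_{b_2}-e_{b_3}-e_{b_4},\qquad r^-=r-e_{b_3}-e_{b_4}.$$

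The function $F=f_{n,i}(K)f_{n,j}(K')$ depends only on row and column sums. Hence $(1+D_1)(1+D_2)F=(1+D_3)(1+D_4)F$. By (3), (4) and the central limit theorem,
$$\begin{aligned}
E_{r+\Delta}F-E_rF&=E_{r^-}\big[(1+pD_1)(1+pD_2)F-(1+pD_3)(1+pD_4)F\big]\\
&=p(1-p)\,E_{r^-}\big[(D_3D_4-D_1D_2)F\big]\\
&=\frac{M^2}N\Big(E\big[F_\infty(W_{b_3}W_{b_4}-W_{b_1}W_{b_2})\big]+o(1)\Big).
\end{aligned}$$
Here $W$ is a matrix of independent standard normals, with row sums $\sqrt M X$ and column sums $\sqrt M X'$, and $F_\infty=1\{\arg\min X=i\}\,1\{\arg\min X'=j\}$.

On smooth functions of $(X,X')$,
$$\partial_{b_3}\partial_{b_4}-\partial_{b_1}\partial_{b_2}=\tfrac1M(\partial_{X_l}-\partial_{X_{l'}})(\partial_{X'_m}-\partial_{X'_{m'}}).$$
Approximate the two indicators in $L^2$ by smooth functions of $\Pi X$ and $\Pi X'$, and integrate by parts. By independence and (5), the last expectation equals
$$\tfrac1ME\big[(X_l-X_{l'})1\{\arg\min X=i\}\big]\,E\big[(X'_m-X'_{m'})1\{\arg\min X'=j\}\big]=\frac{\alpha^2\Delta_{ij}}{M^2}.$$
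Thus, whenever $r$ has balanced margins and $Mr/N\to J$,
$$q_n(r+\Delta)-q_n(r)=(\alpha^2\Delta+o(1))/N.\tag{10}$$

The moves $(e_l-e_1)(e_m-e_1)^T$, $l,m\ge2$, form a basis of the lattice of integer matrices with zero margins. Their Gram determinant is $M^{2(M-1)}$, so this lattice has covolume $M^{M-1}$. Two central tables $r,r'$ with equal margins are joined by $O(|r'-r|)$ such moves, and (10) applies along the way. Therefore
$$y(r')-y(r)=(1-\alpha^2)(r'-r)+o(|r'-r|).\tag{11}$$

*Step 2: factorization of $S$.* Let $G^b=q_n(r-e_b)-q_n(r)$. By (3), $G^b=O(\kappa/N)$. By (3) and (4),
$$G^{b_1}+G^{b_2}=q_n(r-e_{b_1}-e_{b_2})-q_n(r)+O(p^2/v),$$
and likewise for $b_3,b_4$. The two shifted tables differ by $\Delta$, and $p^2/v=O(1/N)$. So (10) yields, for all $l,m$,
$$G^{(l,m)}=G^{(l,1)}+G^{(1,m)}-G^{(1,1)}+O(1/N).$$

Take the $(l,m)$ entry, sum over $l,m$, and multiply by $\eta$. The $l$-th row of $G^{(l,1)}$ sums to $q_{n,l}(x-e_l)-q_{n,l}(x)$, and the same holds for columns with $x'$. The entries of $G^{(1,1)}$ sum to zero. Hence
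$$s_n(r)-1=(s_n(x)-1)+(s_n(x')-1)+O(\eta/N).$$
Since $(\eta\kappa/N)^2=o(1/N)$, we conclude that $S(r)=(1+o(1))S(x)S(x')$. Also, in (2), $\sum_nE\xi_n=\sum_nq_n(r)+o(\sqrt N)$.

*Step 3: summation.* Fix $x,x'\in H$. The margins of $y(r)$ are $y(x)$ and $y(x')$. Let $y^\circ(r)$ be its orthogonal projection onto the matrices with zero margins. Then
$$|y(r)|^2=\big(|y(x)|^2+|y(x')|^2\big)/M+|y^\circ(r)|^2.$$
Lemma 4, (9) and Step 2 give
$$\frac{T(r)}{T(x)T(x')}=M^{M^2-M}(2\pi N)^{-(M-1)^2/2}\Big(e^{-M^2|y^\circ(r)|^2/(2N)}+o(1)\Big).$$
They also bound this ratio by $O\big(N^{-(M-1)^2/2}e^{-c|y^\circ(r)|^2/N}\big)$.

Let $r^*$ minimize $|y^\circ|$ among the central tables with these margins. By (11),
$$|y^\circ(r)|\ge\tfrac12|y(r)-y(r^*)|\ge c|r-r^*|.$$
So the tables with $|r-r^*|>L\sqrt N$ contribute to the sum of the ratios an amount that tends to zero as $L\to\infty$, uniformly for large $N$.

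For fixed $L$, the remaining tables satisfy $y^\circ(r)=y^\circ(r^*)+(1-\alpha^2)(r-r^*)+o(\sqrt N)$. Their contribution is a Riemann sum of a shifted Gaussian. Up to $o(1)$, it is at most
$$M^{M^2-M}\cdot M^{-(M-1)}\cdot\big(M(1-\alpha^2)\big)^{-(M-1)^2}=V.$$
Multiplying by $T(x)T(x')$ and summing over $x,x'\in H$ completes the proof. ∎

### E. Proof of Lemma 3

Fix $\boldsymbol a$ with load in $H$, and write $E^*$ for expectation given that it is certified. The vectors $(A_{in})_i$ remain independent across $n$. Each has a bounded density with respect to its original law. This density is invariant under permuting users $i\ne n$ on the same channel.

Conditioning on $A_{in}$ and using (6) gives, including for $i=n$,
$$E^*Y_{in}=\big(-\alpha M\Pi_{a_ia_n}+o(1)\big)/N.\tag{12}$$
Each $Y=Y_{in}$ takes two values, so
$$Y^j=EY^j+(EY^{j+1}/EY^2)\,Y.\tag{13}$$
Moreover $EY^2=(1+o(1))/N$ and $|Y|\le v^{-1/2}=o(1)$. It follows that
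$$E^*Y^2=(1+o(1))/N,\qquad E^*Y^j=o(1/N)\quad(j\ge3).\tag{14}$$

Next fix $j\ge1$. For a set $I$ of $j$ users other than $n$, let $Y_I=\prod_{i\in I}Y_{in}$. There are $\Theta(N^j)$ sets with the same channel composition as $I$. Under the original law their monomials are orthogonal, with squared norm $N^{-j}$, and they all have the same inner product with the density.

Bessel's inequality gives $E^*Y_I=O(N^{-j})$. In the same way, $E^*[Y_IY_{nn}]=O(N^{-j-1/2})$. By (13), these bounds persist when the factors are raised to fixed positive powers.

Expand a fixed mixed moment of $C_1,\dots,C_\ell$ over tuples of cycles. There are finitely many patterns of overlap. In each pattern, every vertex has at most $N$ possible labels. It contributes a factor $O(1/N)$ if it has exactly one distinct incoming edge, and $o(1/N)$ otherwise. So only patterns with all in-degrees equal to one survive. In these, any two cycles coincide or are vertex-disjoint.

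After summing over labels, a $k$-cycle that appears once contributes, by (12),
$$\operatorname{tr}\big((-\alpha\Pi)^k\big)/k+o(1)=\mu_k+o(1).$$
By (14), it contributes $1/k+o(1)$ if it appears twice, and $o(1)$ if it appears more often. The limiting moments are therefore those of the stated independent normals, which are determined by their moments.

The unconditional statement follows from the same calculation with density $1$ and $EY_{in}=0$. ∎

### F. Proof of Theorem 2

Take $\eta=\max\{d^{-1/4},(t/\sqrt d)^{1/2}\}$. Then $\eta\to0$, and $e^t=o(EZ)$ by Lemma 1. Put $L=Z/EZ$. It suffices to show that
$$\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \Pr\{L\le\epsilon\}=0.$$

The measure with density $L$ is a mixture of the conditional laws in Lemma 3. So under this measure $C=(C_1,\dots,C_\ell)$ has the shifted normal limit. The likelihood ratio of the shifted limit to the centred one is
$$\Lambda_\ell(z)=\exp\sum_{k\le\ell}\big(k\mu_kz_k-k\mu_k^2/2\big).$$

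Let $E_0$ and $\Pr_0$ refer to the centred limit. Then $E_0\Lambda_\ell^2=\exp\sum_{k\le\ell}k\mu_k^2$, which tends to $V$. Also, $\Lambda_\ell$ converges in law to a lognormal variable $\Lambda$, which is almost surely positive.

Let $h=\min(\Lambda_\ell,B)$ for a constant $B>2\epsilon$. Since $h$ is bounded and continuous, Lemmas 2 and 3 give
$$\limsup_NE(L-h(C))^2\le V-2E_0[\Lambda_\ell h]+E_0h^2=V-E_0\Lambda_\ell^2+E_0(\Lambda_\ell-h)^2.$$
By Markov's inequality,
$$\limsup_N\Pr\{L\le\epsilon\}\le{\Pr}_0\{\Lambda_\ell\le2\epsilon\}+\epsilon^{-2}\big(V-E_0\Lambda_\ell^2+E_0(\Lambda_\ell-h)^2\big).$$
Let $B\to\infty$ and then $\ell\to\infty$. The right side tends to $\Pr\{\Lambda\le2\epsilon\}$, which vanishes as $\epsilon\to0$. ∎

### G. Proof of Theorem 3

In this proof we count all pure equilibria of the original game.

*Step 1: the expected number of equilibria is at most $e^{o(N)}$, and w.h.p. all have balanced loads.*

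Suppose some channel has fewer than $N/(2M)$ users. Then each user on the most loaded channel is satisfied with probability $o(1)$. The expected number of such equilibria is at most $M^N\,(o(1))^{N/M}=o(1)$.

For any other load $x$, each binomial count has point probabilities $O(d^{-1/2})$. With probability $1-o(1)$, all counts therefore differ by more than $R+1$. On that event the least crowded channel is the unique best response, whether or not the user's own summand is removed. So user $n$ on channel $m$ is satisfied with probability $q_{n,m}(x)+o(1)$.

Normalizing as in (2) and using Hoeffding's inequality, the expected number of equilibria with load $x$ is at most
$$\exp\big(o(N)-c|y(x)|^2/N\big).$$

It remains to check that $y(x)=o(N)$ forces such an $x$ to be balanced. In that case, channel $m$ has the smallest count with probability $x_m/N+o(1)\ge1/(2M)-o(1)$. The means $px_m$ must then differ by $O(\sqrt d)$, so $x_m/N\to1/M$. Along a subsequence, the counts, centred at $d/M$ and rescaled, converge to independent normals of equal variance whose argmin is uniform. Their means must be equal, so $x$ is balanced.

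*Step 2: profiles near an equilibrium have many unsatisfied users.*

Fix a small $\delta<1/(3M)$. Let $\boldsymbol a$ have a balanced load, and let $\boldsymbol a'$ be at Hamming distance between $\delta N/2$ and $\delta N$ from it. Both profiles have at least $N/(2M)$ users on every channel.

Apply Lemma 6 with $\psi$ the identity. As in Step 1, replace best responses by least crowded channels, at a cost of $o(1)$. This gives a channel $l$ such that
$${\Pr}_r\{\arg\min K=l,\ \arg\min K'\ne l\}\ge c\delta^{2/3},$$
where $c$ does not depend on $\delta$.

At least $N/(2M)$ users have $a_n=a'_n=l$. Given that $\boldsymbol a$ is an equilibrium, they are independently unsatisfied at $\boldsymbol a'$, each with probability at least $c\delta^{2/3}-o(1)$. By Chernoff's inequality, at least $c_1\delta^{2/3}N$ of them are unsatisfied, except with probability $e^{-c_2\delta^{2/3}N}$.

There are $e^{O(\delta\ln(1/\delta))N}$ choices of $\boldsymbol a'$. For small $\delta$, Step 1 and a union bound show that w.h.p. the conclusion holds for every equilibrium $\boldsymbol a$ and every such $\boldsymbol a'$.

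*Step 3: drift.*

Fix a graph that has this property and at most $e^{o(N)}$ equilibria. Take $\delta$ small enough that also $\sigma c_1\delta^{2/3}\ge2\delta$. The initial profile lies within distance $\delta N$ of some equilibrium with probability at most
$$e^{o(N)+O(\delta\ln(1/\delta))N}M^{-N}=o(1).$$

Let $h_j$ be the distance from a given equilibrium after $j$ steps. It changes by at most one per step. While $h_j\in[\delta N/2,\delta N]$, it decreases with probability at most $\delta$. By Step 2, it increases with probability at least $2\delta$. Hence $2^{-h_j}$ is a supermartingale in this band.

By optional stopping, a visit that enters the band from above leaves it from below with probability at most $2^{1-\delta N/2}$. Take a union bound over at most $e^{\delta N/4}$ entrance times and $e^{o(N)}$ equilibria. Since $1/4<(\ln2)/2$, the theorem holds with $c=\delta/4$. ∎
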